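# On Identifying Nonlinear Effects of Gaussian Treatments with Generalized Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized instrumental set gives each instrument a conditioning set of its own. We ask what such instruments identify, through their conditional mean restrictions, when the outcome depends on $k$ treatments via an unknown square-integrable function $g$. The noise is additive, and the rest of the model is linear and Gaussian. Instruments that identify every linear $g$ can miss a quadratic one, however the conditioning sets are chosen. We give an exact, polynomial time criterion for given instruments, conditioning sets and covariances. Suitable instruments can be found in polynomial time if $k$ is bounded or $g$ is a polynomial of bounded degree. In general, deciding whether they exist for generic parameters is NP-complete. If $g$ is known to be additive over blocks of at most four treatments, it is undecidable, for given rational parameters, whether the effect of a single treatment is identified.

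## 1 Introduction

Instrumental variables (IVs) make it possible to learn causal effects in spite of unobserved confounding. For linear models with several treatments, Brito and Pearl (2002) introduced *generalized instrumental sets*, in which each instrument $Z_i$ is made valid by conditioning on a set $\mathbf W_i$. Van der Zander and Liśkiewicz (2016) distinguished three layers of this notion: the sets $\mathbf W_i$ may be empty, equal, or arbitrary. They showed that a given set of instruments can be tested efficiently on the first two layers and that the test is NP-complete on the third. Kumor et al. (2019) proved that the search is NP-complete on the second layer.

In this literature the layers differ in how often they apply and in their computational cost. Once the rank condition holds, they all deliver the same coefficients. We ask whether they remain interchangeable when the treatments act nonlinearly, for instance when they interact.

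For the first two layers the answer is classical. With normally distributed treatments and instruments and one conditioning set, the linear rank condition already identifies an arbitrary structural function (Newey and Powell, 2003). The third layer yields several restrictions that cannot be merged into one. Estimation under restrictions with different conditioning variables has been studied (Ai and Chen, 2007), but we know of no earlier criterion or complexity result for the identification question they raise here.

We settle this question for models in which only the effect of the treatments on the outcome is nonlinear and the errors are normal. A triangular rank condition takes the place of the usual one. For $k$ instruments it holds exactly if all polynomials of degree at most $k$ are identified. We also determine the complexity of finding instruments that satisfy it. Finally, although the criterion for linear functions and the criterion for arbitrary functions are both easy to test, we prove that no algorithm exists for block-additive functions, which lie between the two.

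Section 2 fixes the model and Section 3 defines what instruments identify. Section 4 states the criterion and the algorithmic results, which are proved in Section 5. Section 6 contains the proofs of NP-completeness and undecidability.

## 2 Preliminaries

**Graphs and Separation.** A causal graph $\mathcal G$ has $n$ nodes, directed and bidirected edges, and no directed cycle. We use d-separation as in Pearl (2009). We write $Pa$ for parents and $An$ for ancestors, counting a node among its own ancestors. A set is *ancestral* if it contains all its ancestors.

The *augmented graph* on an ancestral set joins two nodes if the set contains a path between them whose inner nodes are all colliders. A set $\mathbf W$ d-separates $U$ and $V$ iff it separates them in the augmented graph on $An(\{U,V\}\cup\mathbf W)$ (Richardson, 2003).

We fix an outcome $Y$ and a vector $\mathbf X=(X_1,\dots,X_k)$ of parents of $Y$, the *treatments*. Deleting the edges $X_j\to Y$ gives the graph $\overline{\mathcal G}$. Instrumental sets use no descendants of $Y$, so we assume that $Y$ has no children. The set of all other nodes is $\mathbf N$. All nodes are observed.

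**Models with a Nonlinear Outcome.** In a linear model each variable $V$ is a linear combination of its parents plus an error $\varepsilon_V$. The errors are centered and jointly normal with a positive definite covariance matrix. Two errors are uncorrelated unless a bidirected edge joins their nodes. The parameter of an edge may be zero. In such a model d-separation implies conditional independence (Koster, 1999).

We let $\mathbf N$ and a variable $\overline Y$, in the place of $Y$, follow a linear model with graph $\overline{\mathcal G}$. The observed outcome is

$$Y=g(\mathbf X)+\overline Y,\qquad g\in L^2, \tag{1}$$

where $L^2$ refers to the distribution of $\mathbf X$. For linear $g$ this is the usual linear model with graph $\mathcal G$.

Let $\Sigma$ be the covariance matrix of $\mathbf N$. Algorithms receive it with rational entries. For a linear combination $f$ of variables in $\mathbf N$ we put $\sigma(f)=Cov(\mathbf X,f)\in\mathbb R^k$. We write $\langle\cdot\rangle$ for the linear span, $e_j$ for unit vectors, and $\partial_v$ for the derivative in direction $v$. A property holds *generically* if it holds for almost all parameter values.

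## 3 Nonlinear Identification with IV Methods

A pair $(Z,\mathbf W)$ with $Z\in\mathbf N$ and $\mathbf W\subseteq\mathbf N\setminus Z$ is *valid* if $\mathbf W$ d-separates $Z$ from $Y$ in $\overline{\mathcal G}$. Let $\mathcal P_{\rm all}$ be the family of all valid pairs. Each of them gives the restriction

$$E[Y-g(\mathbf X)\mid Z,\mathbf W]=E[Y-g(\mathbf X)\mid\mathbf W]. \tag{2}$$

**Definition 3.1.** *The* kernel *$\mathcal K(\mathcal P)$ of a family $\mathcal P$ of valid pairs consists of all $h\in L^2$ with $E[h(\mathbf X)\mid Z,\mathbf W]=E[h(\mathbf X)\mid\mathbf W]$ for every $(Z,\mathbf W)\in\mathcal P$.*

*(a) $\mathcal P$* identifies *a linear space $\mathcal F\subseteq L^2$ if all functions in $\mathcal F\cap\mathcal K(\mathcal P)$ are constant.*

*(b) $\mathcal P$ identifies the* effect in direction *$v\in\mathbb R^k$ if $h(x+sv)=h(x)$ almost everywhere, for all $h\in\mathcal K(\mathcal P)$ and $s\in\mathbb R$.*

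A function $g'$ satisfies the restrictions (2) of $\mathcal P$ iff $g'-g\in\mathcal K(\mathcal P)$. So (a) says that they determine $g\in\mathcal F$ up to a constant, and (b) says that they determine the contrasts $g(x+sv)-g(x)$. For $v=e_j$ these contrasts are the direct effect of $X_j$.

This is the usual notion in nonparametric IV regression, and all our negative results refer to it. Methods that exploit more than (2), such as full independence (Saengkyongam et al., 2022) or the linearity of the other equations, may identify more.

With a pair $(Z,\mathbf W)$ we associate its *residual* $r$, its *direction* $a$ and its *range* $A$:

$$r=Z-E[Z\mid\mathbf W],\qquad a=\sigma(r)=Cov(\mathbf X,Z\mid\mathbf W),\qquad A=\langle\sigma(V):V\in\mathbf W\cup Z\rangle .$$

Note that $a\in A$. The range is the set of values that $E[\mathbf X\mid Z,\mathbf W]$ can take.

**Definition 3.2** (Brito and Pearl, 2002)**.** *Valid pairs $(Z_1,\mathbf W_1),\dots,(Z_k,\mathbf W_k)$ form a* generalized instrumental set *if, after renumbering, each $Z_i$ is joined to $X_i$ by a collider-free path $\pi_i$ avoiding $\mathbf W_i$, and the following holds for $i<j$. The node $Z_j$ is not on $\pi_i$. At each common node $V$, the part of $\pi_i$ between $V$ and $X_i$ and the part of $\pi_j$ between $Z_j$ and $V$ both have an arrowhead at $V$.*

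In our constructions the paths are disjoint single edges, so the condition on $i<j$ is immediate. We call the set *regular* if its directions $a_1,\dots,a_k$ are linearly independent. This is the rank condition under which it identifies the linear functions.

The set is a *simple conditional instrumental set* if all $\mathbf W_i$ equal one set $\mathbf W$ (van der Zander and Liśkiewicz, 2016). Its instruments can then be used jointly, since the pairs

$$(Z_i,\ \mathbf W\cup\{Z_1,\dots,Z_{i-1}\}),\qquad i=1,\dots,k, \tag{3}$$

are valid as well. For different sets $\mathbf W_i$ this may be impossible. If $Z_1$ moves only $X_1$, and $Z_2$ only $X_2$, and the two cannot be used together, the interaction $X_1X_2$ can go unnoticed.

## 4 Testing and Finding Instruments

Call a subspace $T\subseteq\mathbb R^k$ *closed* for $\mathcal P$ if every pair in $\mathcal P$ with $A+T=\mathbb R^k$ has $a\in T$. Intersections of closed subspaces are closed, so there is a smallest one, $T(\mathcal P)$. Our first result says that this subspace describes exactly which effects are identified.

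**Theorem 4.1.** *In model (1), let $\mathcal P$ be a nonempty family of valid pairs.*

*(a) $\mathcal P$ identifies the effect in direction $v$ iff $v\in T(\mathcal P)$.*

*(b) $\mathcal P$ identifies $L^2$ iff it contains $k$ pairs that can be ordered so that*

$$\langle a_1,\dots,a_k\rangle=\mathbb R^k\quad\text{and}\quad A_i+\langle a_1,\dots,a_{i-1}\rangle=\mathbb R^k\ \text{ for all } i. \tag{4}$$

*(c) If $\mathcal P$ does not identify $L^2$, its kernel contains a nonconstant polynomial of degree at most $|\mathcal P|$.*

*Given $\Sigma$ and $\mathcal P$, one can compute $T(\mathcal P)$, and pairs as in (4) if they exist, in polynomial time.*

For a regular simple conditional instrumental set, the pairs (3) satisfy (4) in reverse order. This recovers the classical result. On the third layer the situation is different.

**Proposition 4.2.** *Let $k\ge2$.*

*(a) For every $m\ge2$ there is a graph with $k$ treatments in which, generically, a regular generalized instrumental set exists and $\mathcal P_{\rm all}$ identifies the polynomials of degree at most $m-1$, but not those of degree at most $m$.*

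*(b) A generalized instrumental set identifies $L^2$ iff it identifies the polynomials of degree at most $k$. The bound $k$ cannot be lowered.*

There may be exponentially many valid pairs, so Theorem 4.1 does not yet give an efficient search. For $\mathbf U\subseteq\mathbf N$ let $\mathbf S(\mathbf U)=An(\mathbf U\cup Y)\setminus Y$, with ancestors taken in $\overline{\mathcal G}$. We call a valid pair of the form

$$(Z,\ \mathbf S(\mathbf U\cup Z)\setminus Z)$$

a *$\mathbf U$-pair*. Let $\mathcal P_j$ consist of all $\mathbf U$-pairs with $|\mathbf U|\le j$. It has at most $n^{j+1}$ members. The next two results show that these pairs suffice, for all parameter values.

**Theorem 4.3.** *In model (1), $\mathcal K(\mathcal P_{\rm all})$ and $\mathcal K(\mathcal P_{d-1})$ contain the same polynomials of degree at most $d$, for every $d\ge1$. For fixed $d$, given $\mathcal G$ and $\Sigma$, one can decide in polynomial time whether some family of valid pairs identifies the polynomials of degree at most $d$. If one does, then so does $\mathcal P_{d-1}$.*

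**Theorem 4.4.** *In model (1), $T(\mathcal P_{\rm all})=T(\mathcal P_k)$. Given $\mathcal G$ and $\Sigma$, one can find $k$ valid pairs that identify $L^2$, or report that no family of valid pairs does, in time $n^k$ times a polynomial in the input length.*

The pairs found need not satisfy the path conditions of Def. 3.2, because (4) certifies them directly.

## 5 The Criterion and the Algorithms

### 5.1 Testing Given Pairs

For $h\in L^2$ put $\tilde h(t)=E[h(\mathbf X+t)]$. This is the classical Gauss–Weierstrass transform. Our use of it extends the exponential family argument of Newey and Powell (2003).

**Lemma 5.1.** *(a) The Taylor series of $\tilde h$ converges to $\tilde h$ everywhere. Moreover, $\partial_v\tilde h=0$ iff $h(x+sv)=h(x)$ almost everywhere for every $s$, and $\tilde h$ is constant iff $h$ is.*

*(b) The map $h\mapsto\tilde h$ is a bijection on the polynomials of degree at most $d$ in any given subset of the variables.*

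*(c) $h\in\mathcal K(\mathcal P)$ iff $\partial_a\tilde h$ vanishes on $A$ for every pair in $\mathcal P$.*

*Proof.* (a) Let $\varphi$ be the density and $\Gamma$ the covariance matrix of $\mathbf X$. Then

$$\tilde h(t)=\exp(-t^\top\Gamma^{-1}t/2)\int h(x)\varphi(x)\exp(t^\top\Gamma^{-1}x)\,dx .$$

By the Cauchy–Schwarz inequality the integral converges absolutely for all $t$, so $\tilde h$ extends to an entire function. Absolute convergence also holds for translates of $h$. By uniqueness of Laplace transforms, the transform is injective on functions with this property. It fixes constants and commutes with translations, which proves (a).

(b) For a nonzero polynomial $h$, the difference $\tilde h-h$ has lower degree and involves no new variable.

(c) Put $\eta(f)=\exp(f-Var(f)/2)$. Weighting the normal distribution by $\eta(f)$ shifts the mean of $\mathbf X$ by $\sigma(f)$, so $E[h(\mathbf X)\eta(f)]=\tilde h(\sigma(f))$. Let

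$$\psi=E[h(\mathbf X)\mid Z,\mathbf W]-E[h(\mathbf X)\mid\mathbf W].$$

For $f\in\langle\mathbf W\rangle$ we have $\eta(f+sr)=\eta(f)\eta(sr)$. The factor $\eta(sr)$ has mean one and is independent of $\mathbf W$. Hence

$$E[\psi\,\eta(f+sr)]=\tilde h(\sigma(f)+sa)-\tilde h(\sigma(f)).$$

The variables $f+sr$ exhaust $\langle\mathbf W\cup Z\rangle$. Again by uniqueness of Laplace transforms, $\psi=0$ iff the right side vanishes for all $f$ and $s$. The points $\sigma(f)+sa$ exhaust $A$, so this means that $\partial_a\tilde h=0$ on $A$. □

```
function CLOSURE(Σ, P)
    Compute the direction a and range A of each pair in P
    T := {0};  list := empty
    while some pair has A + T = R^k and a ∉ T do
        T := T + ⟨a⟩
        append the pair to list
    return T, list
```
Figure 1: Computing the identified directions.

*Proof of Theorem 4.1.* The algorithm in Fig. 1 makes at most $k$ rounds of rank computations. Its subspace $T$ stays inside every closed subspace and is closed at the end. So it returns $T=T(\mathcal P)$. If $T=\mathbb R^k$, its list satisfies (4). Conversely, (4) forces $T=\mathbb R^k$.

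Let $h\in\mathcal K(\mathcal P)$. We show by induction on the rounds that $\tilde h$ is invariant under translations by the current $T$. Suppose the next pair has $A+T=\mathbb R^k$. Every point can be written as $x+t$ with $x\in A$ and $t\in T$. By the induction hypothesis and Lemma 5.1(c),

$$\partial_a\tilde h(x+t)=\partial_a\tilde h(x)=0 .$$

So $\tilde h$ is invariant along $a$ too. By Lemma 5.1(a), all directions in $T(\mathcal P)$ are identified, and $h$ is constant if $T(\mathcal P)=\mathbb R^k$.

Now let $v\notin T=T(\mathcal P)$. Every pair with $a\notin T$ has $A+T\ne\mathbb R^k$. For each such pair choose a nonzero linear form vanishing on $A+T$, and let $p$ be the product of these forms. Choose also a linear form $\ell$ that vanishes on $T$ and has $\ell(v)=1$.

Both $p$ and $\ell p$ satisfy the condition in Lemma 5.1(c). For pairs with $a\in T$ this holds because they are invariant along $T$. For the other pairs it holds because they vanish on $A$, which contains $a$. By Lemma 5.1(b), both are transforms of polynomials in the kernel. Since

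$$\partial_v(\ell p)-\ell\,\partial_vp=p\neq0,$$

one of them varies along $v$. This proves (a) and (b). For (c) use $p$, or $\ell$ if the product is empty. □

### 5.2 Instruments That Cannot Be Combined

The following construction is used in all our lower bounds. It borrows from Kumor et al. (2019) the idea of letting the conditioning variable of one instrument invalidate the others.

A *group graph* has nodes $Y$, $X_1,\dots,X_k$, $C_1,\dots,C_m$ and disjoint nonempty groups of nodes $\mathbf Z_1,\dots,\mathbf Z_m$. For all $i,j$, all $Z\in\mathbf Z_i$ and all $l\ne i$ it has the edges

$$X_j\to Y,\quad X_j\leftrightarrow Y,\quad C_i\leftrightarrow Y,\quad C_i\to Z,\quad Z\leftrightarrow X_j,\quad Z\leftrightarrow C_l .$$

Put $u_Z=\sigma(\varepsilon_Z)$ and $L_i=\langle u_Z:Z\in\mathbf Z_i\rangle$. The entries of $u_Z$ are the parameters of the edges $Z\leftrightarrow X_j$. They can be prescribed freely, since large error variances make the error covariance matrix positive definite. The *standard pair* of $Z\in\mathbf Z_i$ is $(Z,\{C_i\}\cup\mathbf Z_i\setminus Z)$.

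**Lemma 5.2.** *The standard pair of $Z\in\mathbf Z_i$ is valid, with direction $u_Z$ and range $L_i$. Any $k$ standard pairs form a generalized instrumental set. The family of all standard pairs and $\mathcal P_{\rm all}$ both have the kernel*

$$\{h\in L^2:\ \tilde h\text{ is constant on each }L_i\}.$$

*Proof.* In $\overline{\mathcal G}$ the ancestral set $\{Y,C_i\}\cup\mathbf Z_i$ contains only the edge $Y\leftrightarrow C_i$ and the edges from $C_i$ to $\mathbf Z_i$. So the standard pair is valid and has residual $\varepsilon_Z$. As $\sigma(C_i)=0$ and $\sigma(Z)=u_Z$, its direction and range are as stated. Disjoint edges $Z\leftrightarrow X_j$ provide the paths of Def. 3.2. By Lemma 5.1(c), the standard pairs have the stated kernel.

Let $(Z,\mathbf W)$ be any valid pair. Then $Z$ is not adjacent to $Y$, so it lies in some $\mathbf Z_i$. The paths $Y\leftrightarrow X_j\leftrightarrow Z$ and $Y\leftrightarrow C_l\leftrightarrow Z$, $l\ne i$, must be blocked. Hence $\mathbf W\subseteq\{C_i\}\cup\mathbf Z_i$ and $a\in A\subseteq L_i$. The pair therefore imposes no further condition. □

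*Proof of Proposition 4.2.* (a) Take $m$ groups of size $k-1$. Generically any $k$ vectors $u_Z$ are independent and the $L_i$ are distinct hyperplanes. A polynomial $p$ is constant on all of them iff $p-p(0)$ is divisible by the product of their $m$ linear forms. Now apply Lemmas 5.1(b) and 5.2.

(b) The equivalence follows from Theorem 4.1(c). For sharpness take $k$ groups, and give group $i$ the vectors $e_j$ with $j\ne i+1$, indices modulo $k$. From group $i$ select the standard pair with direction $e_i$. It requires $\partial_{e_i}p$ to vanish on $\{t_{i+1}=0\}$. Equivalently, every monomial of $p$ that contains $t_i$ also contains $t_{i+1}$. A nonconstant $p$ satisfying all $k$ conditions has degree at least $k$, and $t_1\cdots t_k$ satisfies them. □

### 5.3 Finding Pairs

For a single treatment, the search for a conditional instrument can be restricted to conditioning sets of ancestors (van der Zander et al., 2015; see also Wienöbst et al., 2025). We need a version of this idea that keeps prescribed variables in the pair.

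We work in $\overline{\mathcal G}$. For a set $\mathbf S$ of the form $\mathbf S(\mathbf U)$, let $\mathbf D(\mathbf S)$ consist of the nodes of $\mathbf S$ joined to $Y$ by a bidirected path within $\mathbf S\cup Y$. Put

$$\mathbf B(\mathbf S)=\mathbf D(\mathbf S)\cup Pa(\mathbf D(\mathbf S)\cup Y).$$

Both sets grow with $\mathbf S$. Since $Y$ has no children, $\mathbf B(\mathbf S)$ is the set of neighbors of $Y$ in the augmented graph on $\mathbf S\cup Y$.

**Lemma 5.3.** *(a) If $Z\in\mathbf S\setminus\mathbf B(\mathbf S)$, then $(Z,\mathbf S\setminus Z)$ is valid.*

*(b) If $(Z,\mathbf W)$ is valid and $\mathbf S=\mathbf S(\mathbf W\cup Z)$, then $Z\notin\mathbf B(\mathbf S)$, and the residual of the pair is uncorrelated with $\mathbf B(\mathbf S)$.*

*Proof.* Part (a) and the first claim of (b) follow directly from the augmentation criterion. The residual $r$ is uncorrelated with $\mathbf W$. A node $V\in\mathbf B(\mathbf S)\setminus\mathbf W$ is a neighbor of $Y$, so $\mathbf W$ separates it from $Z$ in the augmented graph on $\mathbf S\cup Y$. The same holds in the smaller augmented graph on $An(\{V,Z\}\cup\mathbf W)$. Thus $Cov(r,V)=Cov(Z,V\mid\mathbf W)=0$. □

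**Lemma 5.4.** *Let $(Z,\mathbf W)$ be valid and $\mathbf U\subseteq\mathbf W\cup Z$. Then its residual $r$ is a linear combination of residuals of $\mathbf U$-pairs.*

*Proof.* Let $\mathbf S=\mathbf S(\mathbf W\cup Z)$, $\mathbf D=\mathbf D(\mathbf S)$ and $\mathbf S_0=\mathbf S(\mathbf U)\subseteq\mathbf S$. The variables of an ancestral set span the same space as their errors.

We first show that $r$ involves only errors of $\mathbf S\setminus\mathbf D$. Write $r=r'+r''$, where $r'$ combines errors of $\mathbf D$ and $r''$ errors of $\mathbf S\setminus\mathbf D$. No bidirected edge joins these sets, so $Cov(r',r'')=0$. Also $r'\in\langle\mathbf B(\mathbf S)\rangle$. Lemma 5.3(b) gives $Var(r')=Cov(r,r')=0$.

Next let $\mathbf I=\mathbf S\setminus(\mathbf S_0\cup\mathbf D)$. For $V\in\mathbf I$ put

$$\mathbf S_V=\mathbf S(\mathbf U\cup V)=\mathbf S_0\cup An(V).$$

The node $V$ has no child in $\mathbf S_V\cup Y$ and is not in $\mathbf D(\mathbf S_V)\subseteq\mathbf D$. By Lemma 5.3(a), $(V,\mathbf S_V\setminus V)$ is a $\mathbf U$-pair. Let $r_V$ be its residual.

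Since $\mathbf S_V\setminus V$ is ancestral and contains the parents of $V$, $r_V$ is the residual of $\varepsilon_V$ given the errors of that set. So $r_V-\varepsilon_V$ is a combination of errors $\varepsilon_{V'}$, where $V'\neq V$ is joined to $V$ by a bidirected path in $\mathbf S_V$. Such a node $V'$ is not in $\mathbf D$. It therefore lies in $\mathbf S_0$, or it lies in $\mathbf I$ and is a proper ancestor of $V$. Induction along a topological order shows that every $\varepsilon_V$, $V\in\mathbf I$, belongs to $\langle\mathbf S_0\rangle+\langle r_{V'}:V'\in\mathbf I\rangle$. Hence

$$r=f+\sum_{V\in\mathbf I}\beta_Vr_V,\qquad f\in\langle\mathbf S_0\rangle .$$

Each $r_V$ is uncorrelated with $\mathbf S_0$, and $r$ is uncorrelated with $\mathbf B(\mathbf S_0)\subseteq\mathbf B(\mathbf S)$. So $f$ is uncorrelated with $\mathbf B(\mathbf S_0)$. Up to scaling, the residuals of the pairs $(V,\mathbf S_0\setminus V)$, $V\in\mathbf S_0$, form the basis dual to $\mathbf S_0$ with respect to covariance. Thus $f$ is a combination of those with $V\notin\mathbf B(\mathbf S_0)$. These are $\mathbf U$-pairs by Lemma 5.3(a). □

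The range of every $\mathbf U$-pair contains $\sigma(V)$ for all $V\in\mathbf U$. Both theorems follow from this and the lemma.

*Proof of Theorem 4.3.* Let $h\in\mathcal K(\mathcal P_{d-1})$ be a polynomial of degree at most $d$, let $p=\tilde h$, and let $(Z,\mathbf W)$ be valid. By Taylor's formula, $\partial_ap$ vanishes on $A$ iff

$$\partial_{\sigma(V_1)}\cdots\partial_{\sigma(V_j)}\partial_a\,p(0)=0\quad\text{for all }0\le j<d\text{ and }V_1,\dots,V_j\in\mathbf W\cup Z. \tag{5}$$

Fix $V_1,\dots,V_j$ and let $\mathbf U$ be the set of these nodes. By Lemma 5.4, $a$ is a combination of directions $a'$ of $\mathbf U$-pairs. Each $\partial_{a'}p$ vanishes on a subspace containing all $\sigma(V_i)$. This gives (5), so $h\in\mathcal K(\mathcal P_{\rm all})$. The other inclusion is trivial.

For the pairs in $\mathcal P_{d-1}$, (5) is a linear system of size $n^{O(d)}$ in the coefficients of $p$. Gaussian elimination decides whether it has a nonconstant solution. □

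*Proof of Theorem 4.4.* It suffices to show that $T=T(\mathcal P_k)$ is closed for $\mathcal P_{\rm all}$. Let $(Z,\mathbf W)$ be valid with $A+T=\mathbb R^k$. Choose $\mathbf U\subseteq\mathbf W\cup Z$ with $|\mathbf U|\le k$ and $\langle\sigma(V):V\in\mathbf U\rangle+T=\mathbb R^k$. Every $\mathbf U$-pair then has $A'+T=\mathbb R^k$, hence $a'\in T$. By Lemma 5.4, $a\in T$. The algorithm runs CLOSURE on $\mathcal P_k$. □

## 6 Intractability Results

### 6.1 Arbitrary Functions

We first show that the search is hard when $k$ is not bounded.

**Theorem 6.1.** *Given $\mathcal G$, $\mathbf X$ and $Y$, it is NP-complete to decide whether $\mathcal P_{\rm all}$ generically identifies $L^2$ in model (1). The problem is W[1]-hard in the parameter $k$. Both hardness results hold even if a generically regular generalized instrumental set is supplied.*

*Proof.* Fix $k$ valid pairs. Condition (4) says that $k+1$ matrices have rank $k$. Multiply each $a_i$ by the positive number $\det\Sigma_{\mathbf W_i\mathbf W_i}$. The entries are then polynomials in the parameters. If (4) holds at one parameter value, a product of $k+1$ minors is a nonzero polynomial of degree $\delta=n^{O(1)}$, and (4) holds wherever it does not vanish. So identification at one parameter value is equivalent to generic identification.

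This polynomial is nonzero somewhere on any grid with $\delta+1$ values per parameter. We can choose a grid of polynomially bounded integers on which the error covariance matrix is diagonally dominant. The pairs and a grid point form a certificate, so the problem is in NP.

For hardness we reduce from the question whether an undirected graph $\mathcal H$ has an independent set of size $k-1$, where $k\ge2$. This question is NP-complete and W[1]-hard (Downey and Fellows, 1995). Start from the group graph with the $k$ groups $\{Z_1\},\dots,\{Z_k\}$ and extend it as follows.

- For each vertex $u$ of $\mathcal H$, add a node $V_u$ with $V_u\leftrightarrow Y$ and $V_u\leftrightarrow X_j$ for all $j$.
- For each edge $uv$, taken in one fixed orientation, add nodes $P_{uv},Q_{uv}$ with
$$P_{uv}\to V_u,\qquad Q_{uv}\to V_v,\qquad Y\leftrightarrow P_{uv}\leftrightarrow Q_{uv}\leftrightarrow Z_i\ \text{ for all }i.$$

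The pairs $(Z_i,\{C_i\})$ have no new ancestors. They still form a generically regular generalized instrumental set.

*Suppose $J$ is an independent set of size $k-1$.* Let

$$\mathbf W_i=\{C_i\}\cup An(\{V_u:u\in J\}),\qquad \mathbf S=\mathbf W_i\cup Z_i .$$

The set $\mathbf S$ is ancestral and contains at most one of $P_{uv},Q_{uv}$ for each edge. So bidirected paths from $Z_i$ within $\mathbf S\cup Y$ reach only nodes $Q_{uv}$. Since $Z_i$ has no children, $Z_i\notin\mathbf B(\mathbf S)$, and $(Z_i,\mathbf W_i)$ is valid.

Choose $u_{Z_i}=e_i$. Let the vectors $\sigma(\varepsilon_{V_u})$, $u\in J$, be a basis of the hyperplane $t_1+\dots+t_k=0$. Set the other edge parameters to zero and take large error variances. Then $a_i=e_i$ and $A_i=\mathbb R^k$. So (4) holds at this parameter value, hence generically.

*Suppose no such set exists.* We show, for all parameter values, that every valid pair $(Z,\mathbf W)$ has $a=0$ or $A\ne\mathbb R^k$. This implies $T(\mathcal P_{\rm all})=\{0\}$. Let $\mathbf S=\mathbf S(\mathbf W\cup Z)$. By Lemma 5.3(b), $Z\notin\mathbf B(\mathbf S)$. In particular $Z$ is some $Z_i$ or some $Q_{uv}$.

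If $\mathbf S$ contains no $Z_i$, then $Z=Q_{uv}$ for an edge $uv$. Neither $P_{uv}$ nor $V_v$ is in $\mathbf S$, as either would put $Z$ into $\mathbf B(\mathbf S)$. Since $\mathbf S$ is ancestral, $V_u\notin\mathbf S$ too. Thus $Z$ is uncorrelated with $\mathbf W$ and with $\mathbf X$, and $a=0$.

Otherwise $\mathbf S$ contains some $Z_i$ that equals $Z$ or shares a bidirected edge with it. Then $Z_i\notin\mathbf D(\mathbf S)$. So $\mathbf S$ contains no $X_j$ and no $C_l$ with $l\ne i$, and hence no other $Z_l$. Nor does it contain both $P_{uv}$ and $Q_{uv}$ for any edge. Therefore $\{u:V_u\in\mathbf S\}$ is independent and has at most $k-2$ elements. Since $\sigma$ vanishes on all nodes $C_l$, $P_{uv}$ and $Q_{uv}$, we get $\dim A\le k-1$. □

In the positive instances the pairs $(Z_i,\mathbf W_i)$ form a generalized instrumental set that identifies $L^2$, although no two $Z_i$ have a common valid conditioning set. These instances also show a limit of nearest separators, which van der Zander and Liśkiewicz (2016) use for the linear problem. The nearest separator for $Z_i$ is $\{C_i\}$, and the pairs $(Z_i,\{C_i\})$ identify the effect in no nonzero direction.

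### 6.2 Additive Functions

A common response to a failure of identification is to restrict the interactions. Let $\mathbf X$ be partitioned into blocks $\mathbf X^{(b)}$ with $\mathbf X^{(1)}=\{X_1\}$. Call $h$ *additive* if $h=\sum_bh_b(\mathbf X^{(b)})$ with all $h_b\in L^2$. We say that $\mathcal P$ *identifies the additive effect of $X_1$* if $h_1$ is constant for every additive $h\in\mathcal K(\mathcal P)$. For a regular simple conditional instrumental set, the pairs (3) always do so.

**Theorem 6.2.** *The following problem is undecidable. The input is a causal graph with rational parameters for model (1), a regular generalized instrumental set $\mathcal P$, and a partition as above into blocks of size at most four. The question is whether $\mathcal P$ identifies the additive effect of $X_1$. The problem remains undecidable with $\mathcal P_{\rm all}$ in place of $\mathcal P$.*

We pass through polynomial solutions of linear functional equations. For linear partial differential and difference equations with polynomial coefficients, their existence is known to be undecidable (see Abramov and Petkovšek, 2012). Our equations may use only linear substitutions.

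A *system* has finitely many unknown functions $F_b$ and finitely many equations

$$\sum_\nu\pm F_{b_\nu}(M_\nu x)=0\quad\text{for all }x,$$

where the $M_\nu$ are integer matrices. Integer coefficients are obtained by repeating terms. The system is *square* if the numbers of variables of the equations have the same sum as the numbers of arguments of the unknowns. A *solution of degree $d$* consists of homogeneous polynomials of degree $d$, some of which may be zero.

**Lemma 6.3.** *Suppose a square system has no nonzero solution of degree one, its unknowns have at most four arguments, and $F_1$ has one argument. Then one can compute an instance as in Theorem 6.2, with $\mathcal K(\mathcal P)=\mathcal K(\mathcal P_{\rm all})$, in which the additive effect of $X_1$ is identified iff $F_1=0$ in every solution of positive degree.*

*Proof.* Replace each term $-F(Mx)$ by $F'(Mx)$, where $F'$ is a new unknown with the equation $F(x)+F'(x)=0$. For each term $+F(Mx)$ use two such negations in succession. This preserves the solutions and squareness. Afterwards all signs are positive and no unknown occurs twice in one equation.

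Create one block of treatments for each unknown, with one treatment per argument. Let $k$ be the total number of treatments, and put $\Phi(t)=\sum_bF_b(t^{(b)})$ for $t\in\mathbb R^k$. Equation $i$ now reads $\Phi(M^{(i)}x)=0$. Here $M^{(i)}$ stacks the matrices of that equation and has zero rows for absent unknowns.

Build the group graph with one group per equation, using the columns of $M^{(i)}$ as the vectors $u_Z$ of group $i$. By squareness there are exactly $k$ columns in total. A linear form vanishing on all of them is a solution of degree one, so they form a basis. By Lemma 5.2, the $k$ standard pairs form a regular generalized instrumental set $\mathcal P$ with the same kernel as $\mathcal P_{\rm all}$.

An additive $h$ lies in this kernel iff $\sum_b\tilde h_b$ is constant on the image of each $M^{(i)}$. By Lemma 5.1(a), this holds iff, for every $d\ge1$, the degree $d$ Taylor parts of the $\tilde h_b$ solve the system. If $h_1$ is nonconstant, one of these solutions has $F_1\ne0$. Conversely, by Lemma 5.1(b), a solution of positive degree with $F_1\neq0$ is the transform of an additive polynomial in the kernel with nonconstant $h_1$. □

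*Proof of Theorem 6.2.* A two-counter machine has finitely many states, among them a start state $q_0$ and a halting state $q_h$. Every state other than $q_h$ has one instruction. It either increments a counter and moves to a given state, or it tests a counter. A test has a *zero transition*, taken if the counter is zero, and a *decrement transition*, taken otherwise. It is undecidable whether such a machine halts when started with both counters zero (Minsky, 1967).

*The system.* For each transition $\tau$ on counter $j\in\{1,2\}$ we define an operator on polynomials in $x=(x_0,x_1,x_2)$:

$$\Delta_\tau G=\begin{cases}\tfrac12x_j^2\,\partial^2G/\partial x_0^2&\text{for an increment,}\\[2pt] \tfrac12x_0^2\,\partial^2G/\partial x_j^2&\text{for a decrement,}\\[2pt] 2\,G|_{x_j=0}&\text{for a zero transition.}\end{cases}$$

We take unary unknowns $F_1,F_2$ and a ternary unknown $G_q$ for each state $q$. The equations are

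$$F_1(t)=G_{q_h}(t,t,t),\qquad F_2(t)=F_2(-t),$$

$$G_q(x)=[q=q_0]\,F_2(x_0)+\sum_{\tau:\,p\to q}\Delta_\tau G_p(x), \tag{6}$$

where $[q=q_0]$ is $1$ if $q=q_0$ and $0$ otherwise.

It remains to remove the derivatives. For each term $\tfrac12x_i^2\,\partial^2G_p/\partial x_j^2$ we introduce unknowns $H,R$ with four arguments and the equations

$$H(x,2y)=4H(x,y),\qquad G_p(x+ye_j)=H(x,y)+R(x,2y)-4R(x,y). \tag{7}$$

The map $R\mapsto R(x,2y)-4R(x,y)$ multiplies terms of degree $l$ in $y$ by $2^l-4$. This factor vanishes only for $l=2$. So the first equation says that all terms of $H$ have degree two in $y$. The second then has a solution $R$ iff $H$ is the part of $G_p(x+ye_j)$ of degree two in $y$, that is,

$$H=\tfrac12y^2\,\partial^2G_p/\partial x_j^2 .$$

We replace the term in (6) by $H(x,x_i)$. The result is a square system, because each unknown was introduced together with one equation in the same number of variables.

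*Solutions of degree one.* Here $F_2=0$ and all $H=0$. By (6), the vector $z$ of coefficients of all $G_q$ satisfies $z=2Mz$ for an integer matrix $M$. The determinant of $\mathrm{Id}-2M$ is odd, so $z=0$. Then $F_1=0$, and (7) gives $R=0$. Thus Lemma 6.3 applies.

*Solutions of degree $d$.* Consider the finite directed graph whose vertices are the pairs $(q,x^\alpha)$, with $q$ a state and $x^\alpha$ a monomial of degree $d$. For a transition $\tau:p\to q$, the polynomial $\Delta_\tau x^\alpha$ is either zero or $wx^\beta$ with $w>0$. In the second case we draw an arc of weight $w$ from $(p,x^\alpha)$ to $(q,x^\beta)$.

A zero transition needs $\alpha_j=0$ and a decrement needs $\alpha_j\ge2$. So every vertex has at most one outgoing arc, and vertices with state $q_h$ have none. From the *start vertex* $(q_0,x_0^d)$ the arcs follow the run of the machine, with counter values $\alpha_1/2$ and $\alpha_2/2$. They stop early only if an increment is due while $\alpha_0<2$.

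Label $(q,x^\alpha)$ by the coefficient of $x^\alpha$ in $G_q$. Equation (6) says that each label is the weighted sum of the labels of its predecessors. At the start vertex, the coefficient of $F_2$ is added.

Suppose the machine halts. Choose an even $d\ge2$ that is at least twice the largest sum of the counters during the run. The path from the start vertex then reaches state $q_h$ and repeats no vertex. Put $F_2=t^d$. Label each vertex of the path by the product of the weights before it, and all other vertices by zero. This gives a solution in which $G_{q_h}$ is a nonzero multiple of a monomial, so $F_1\ne0$.

Conversely, suppose a solution has $F_1\neq0$. Then some vertex with state $q_h$ has a nonzero label. Every vertex with a nonzero label, except possibly the start vertex, has a predecessor with a nonzero label. Walk backwards along such predecessors. No vertex repeats, since no arc leaves a cycle and no cycle contains the state $q_h$. The graph is finite, so the walk reaches the start vertex. Hence the machine halts.

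By Lemma 6.3, the additive effect of $X_1$ is identified iff the machine does not halt. □

## 7 Conclusions and Future Work

In Gaussian models with a nonlinear outcome equation, a shared conditioning set has consequences for identification as well as for computation. With it, the linear rank condition identifies every square-integrable effect. With separate conditioning sets, the triangular condition (4) is necessary and sufficient. It is easy to test for given pairs, while deciding whether such pairs exist is NP-complete. Under block additivity, identification at given parameters is undecidable.

Several questions remain open. Our undecidability proof uses special parameter values and blocks of size four, and we do not know whether it extends to generic parameters or to smaller blocks. We also do not know whether one can decide, for unrestricted $g$ and a given shift $t$, if the single number $E[g(\mathbf X+t)-g(\mathbf X)]$ is identified. Finally, Lemma 5.1 relies on normality, and other error distributions will need different methods.
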